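# Convex Paths and Spurious Minima in Robust and Kronecker Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract—** Geodesic convexity is sufficient for a negative log-likelihood to have no spurious (non-global) local minimum. We replace it by a necessary and sufficient condition. The structure is any closed set of precision matrices. The loss is Tyler's, or belongs to a class of smooth elliptical losses that includes the Gaussian, generalized Gaussian and Student losses. For each non-Gaussian loss considered, spurious minima are absent for all samples if and only if any two matrices of the structure are joined by a data-independent path along which every negative log-likelihood is convex. This is equivalent to a midpoint inequality. For the Gaussian loss the characterization fails in general, but we prove it for every Kronecker product of two closed cones, neither of which is a single ray. With a structured factor of size at least three and a free factor of any fixed size, the resulting class is strictly larger than the geodesically convex class. When both factors range over the same closed cone, geodesic convexity is necessary for all the losses considered.

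**Index Terms—** Covariance estimation, elliptical distributions, geodesic convexity, Kronecker models, spurious local minima.

## I. INTRODUCTION

Structured covariance estimates are usually computed by descent on a non-convex objective, so it matters whether a local minimum can fail to be global. Wiesel [1] excluded this for the scaled Gaussian, Kronecker and hybrid models by proving that their negative log-likelihoods are geodesically convex (g-convex); see also [2]. The argument has since been extended to general elliptical losses [3], group symmetries [4], and g-convex penalties and constraint sets [5], [6]. These results give sufficient conditions. Here we ask exactly which structures have no spurious minima, whatever the sample. We call such structures *benign*.

Our first setting is robust estimation. For structures that are not g-convex, there are descent algorithms without global guarantees [7], and a convex reformulation for chordal graphs and generalized Gaussian shapes $\beta\ge1/2$ [3]. For every non-Gaussian loss in Definition 2, we show that a closed structure is benign exactly when it satisfies a midpoint inequality (Theorem 3). In that case it carries paths along which all the objectives are convex (Theorem 2). These paths need not be the Riemannian geodesics. For example, all closed convex cones of $p\times p$ precision matrices are benign if and only if $\beta\ge1-2/p$ (Theorem 4).

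Our second setting is the Gaussian Kronecker model. For unconstrained factors, existence thresholds [8], [9] and error rates [10], [11] are known. We let each factor range over any closed cone other than a single ray, and find the exact condition for benignity (Theorem 5). Suppose the first factor has size $p_1$ and the second is free of size $p_2$. Then benign structures that are not g-convex exist for all $p_1\ge3$ and all $p_2$. Moreover, all closed convex cones are allowed for the first factor precisely when $p_1\le2$, $p_2=1$ or $p_1=p_2=3$ (Theorem 6). If instead both factors range over the same closed cone, the g-convexity used in [1] cannot be weakened (Theorem 7).

Several of our tools have antecedents. The midpoint inequality is a convexlike condition in the sense of Fan [12]. Deducing it from uniqueness of minimizers is the principle of Ricceri's minimax theorem [13]. We obtain whole paths by using the variational inequality of [14]. Paths for a single function were studied in [15]. Theorem 3 adapts Kuiper's second-order argument for tight immersions [16], and our use of connected sublevel sets follows the two-piece property [17]. Sets with unique left Bregman projections are known to be convex when the generator is supercoercive [18]. The Gaussian generator $-\log\det$ is not supercoercive.

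Section II constructs the paths. Sections III, IV and V treat the robust, Kronecker and hybrid models, and Section VI discusses limitations. One technical lemma is proved in the Appendix.

We write $\mathbb S^p_{++}$ for the real positive definite matrices, $|A|$ for the determinant and $\preceq$ for the Loewner order. Closedness is relative to $\mathbb S^p_{++}$. A *cone* is a nonempty set invariant under positive scaling, and its *slice* is its subset of determinant one. The geodesic from $A$ to $B$ is $A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}$, with midpoint $A\#B$. A set is g-convex if it contains the geodesics between its points. For a closed set, containing the midpoints is enough.

## II. CONVEX PATHS

### A. Paths on a Metric Space

**Definition 1:** A continuous path $\gamma:[0,1]\to\mathcal M$ is a *convex path* for a family of functions if $f\circ\gamma$ is convex for every $f$ in the family.

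**Theorem 1:** Let $\mathcal C$ be a convex cone of continuous functions with compact sublevel sets on a metric space $\mathcal M$. Let $\bar{\mathcal C}$ consist of the continuous pointwise limits of sequences in $\mathcal C$. Assume that each point of $\mathcal M$ is the unique minimizer of some member of $\bar{\mathcal C}$. If every member of $\mathcal C$ has a unique minimizer, then any $a,b\in\mathcal M$ are joined by a convex path for $\bar{\mathcal C}$.

*Proof:* Fix $f_1\in\mathcal C$ and the compact set $K=\{f_1\le\max(f_1(a),f_1(b))\}$.

*Finite chains.* Take $f_2,\dots,f_m\in\mathcal C$ and put $\mathbf f=(f_1,\dots,f_m)$. For $w$ in the probability simplex $\Omega$, let $\theta(w)$ minimize $w^T\mathbf f$. Each $f_j$ is bounded below and some $w_j\ge1/m$, so all the $\theta(w)$ lie in one compact set. Uniqueness then makes $\theta$ continuous.

For $(w_1,\dots,w_{N-1})\in\Omega^{N-1}$, put $\theta_0=a$, $\theta_N=b$, $\theta_k=\theta(w_k)$ and
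$$r_k=\mathbf f(\theta_k)-\tfrac12\mathbf f(\theta_{k-1})-\tfrac12\mathbf f(\theta_{k+1}).$$
Consider the map sending each $w_k$ to the Euclidean projection of $w_k+r_k$ on $\Omega$. By Brouwer's theorem it has a fixed point. There, $v^Tr_k\le w_k^Tr_k$ for all $v\in\Omega$. Also $w_k^Tr_k\le0$, because $\theta_k$ minimizes $w_k^T\mathbf f$. Hence $r_k\le0$ entrywise, and each sequence $k\mapsto f_j(\theta_k)$ is convex. In particular, the chain lies in $K$.

*All functions at once.* Let $\mathbb D$ be the dyadic rationals in $[0,1]$. On the compact product $K^{\mathbb D}$, impose $\gamma(0)=a$, $\gamma(1)=b$, and all three-point convexity inequalities for $f\circ\gamma$, $f\in\mathcal C$. These conditions are closed. A chain with $N$ a large power of two satisfies any finitely many of them, so some $\gamma$ satisfies them all. The inequalities extend to $f\in\bar{\mathcal C}$.

*Continuity.* A bounded convex function on $\mathbb D$ is locally Lipschitz in the interior and monotone near each end. It therefore has a limit along $\mathbb D\cap(0,1)$ at every $t\in[0,1]$. Since $\bar{\mathcal C}$ separates points and $K$ is compact, $\gamma$ has such limits too. They define a continuous convex path $\tilde\gamma$. Convexity on $\mathbb D$ gives $f(\tilde\gamma(0))\le f(a)$ for all $f\in\bar{\mathcal C}$. Taking $f$ uniquely minimized at $a$ gives $\tilde\gamma(0)=a$. Likewise $\tilde\gamma(1)=b$. ∎

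### B. Paths on $\mathbb S^p_{++}$

For a precision matrix $\Theta$ and an observation $x\ne0$, put
$$\ell(\Theta,x)=\rho(x^T\Theta x)-\log|\Theta|,\qquad \phi(t)=\rho(e^t).\tag{1}$$

**Definition 2:** A *loss* $\rho$ is of one of two kinds.

- A *regular* loss has $\phi\in C^2$, $\phi'>0$, $\phi''>0$, $\phi'(t_0)=p$ for some $t_0$, and $\phi'(t)+\phi''(t)\le K(1+e^{Kt})$ for some $K>0$. Its parameter space is $\mathcal P=\mathbb S^p_{++}$.
- *Tyler's* loss is $\rho(s)=p\log s$. Here $\ell$ is invariant under scaling of $\Theta$, so we take $\mathcal P=\{|\Theta|=1\}$ and identify cones with their slices.

Regular losses include the generalized Gaussian $s^\beta$, $\beta>0$, and the Student loss $(p+\nu)\log(\nu+s)$, $\nu>0$. We call a loss *Gaussian* if it is affine. After rescaling the data, this means $\rho(s)=s$ up to a constant.

A *structure* is a nonempty closed set $\mathcal M\subseteq\mathcal P$. We also allow a continuous penalty $h:\mathcal M\to[0,\infty)$, which is zero unless mentioned. The objective is
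$$\frac1n\sum_{i=1}^n\ell(\Theta,x_i)+\lambda h(\Theta),\qquad\Theta\in\mathcal M,\quad\lambda\ge0.\tag{2}$$

Let $\mathcal D$ be the set of finite measures on $\mathbb R^p$ that have all moments and a bounded density which is bounded away from zero on every ball. Define
$$L_\mu=\int\ell(\cdot,x)\,d\mu(x),\qquad\mathcal C=\{L_\mu+\lambda h:\mu\in\mathcal D,\ \lambda\ge0\}.$$
Let $\mathcal V$ be the vector space of functions $\int\ell(\cdot,x)k(x)\,dx$, with $k$ bounded, measurable and compactly supported in $\mathbb R^p\setminus\{0\}$. If $F\in\mathcal C$ and $g\in\mathcal V$, then $F+\eta g\in\mathcal C$ for small $|\eta|$.

**Lemma 1:** Each $\ell(\cdot,x)$ is g-convex. Each $L_\mu$, $\mu\in\mathcal D$, is continuous with compact sublevel sets in $\mathcal P$. For each $A\in\mathcal P$ there is $g_A\in\mathcal V$, with $k\ge0$, whose unique minimizer on $\mathcal P$ is $A$ and whose Hessian at $A$ is positive definite.

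The proof is in the Appendix. We compare four properties.

- **(A)** For all $A,B\in\mathcal M$ there is $C\in\mathcal M$ with $h(C)\le\frac12h(A)+\frac12h(B)$ and
$$\ell(C,x)\le\tfrac12\ell(A,x)+\tfrac12\ell(B,x)\quad\text{for all }x\ne0.\tag{3}$$
- **(B)** Any two points of $\mathcal M$ are joined in $\mathcal M$ by a convex path for the family consisting of $h$ and all the $\ell(\cdot,x)$.
- **(C)** Every member of $\mathcal C$ has a unique minimizer on $\mathcal M$.
- **(D)** The structure is *benign*: for every sample and every $\lambda\ge0$, all local minima of (2) are global.

All four are preserved by a congruence $\Theta\mapsto G^T\Theta G$ of $\mathcal P$.

**Theorem 2:** For every loss, structure and penalty, (A), (B) and (C) are equivalent, and they imply (D).

*Proof:* (B) gives (A) with $C=\gamma(1/2)$. It gives (D) because (2) immediately decreases along a convex path toward any better point.

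Assume (A). Minimizers of $F\in\mathcal C$ exist by Lemma 1. If $A$ and $B$ are minimizers, then so is $C$. Since $\mu$ has a positive density, (3) is then an equality for all $x\neq0$. Hence $g_C(C)=\frac12g_C(A)+\frac12g_C(B)$, which forces $A=B=C$. This proves (C).

Assume (C). The set $\bar{\mathcal C}$ contains $h$ and every $g_A$, as we see by adding $\epsilon L_\mu$ and letting $\epsilon\to0$. It contains every $\ell(\cdot,x)$, by concentrating $\mu$ at $x$. Theorem 1 gives (B). ∎

When $\mathcal M$ and $h$ are g-convex, (A) holds with $C=A\#B$. This is the case used in [1].

### C. Traps

**Definition 3:** A continuous function $f$ has a *trap* on a closed set $X\subseteq\mathcal P$ if there are $B\in X$ and a relatively compact open set $U\subseteq\mathcal P$ such that
$$f(B)<\min_{X\cap\bar U}f<\min_{X\cap\partial U}f,\tag{4}$$
where $\min\emptyset=+\infty$.

A trap yields a spurious local minimum in $U$. It survives perturbations of $f$ that are uniformly small on $(X\cap\bar U)\cup\{B\}$.

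**Lemma 2:**

1. If some $F\in\mathcal C$ has a trap on $\mathcal M$, then, for some $\lambda\ge0$ and all large $n$, (2) has a spurious local minimum on a nonempty open set of samples.
2. If $f$ has a compact disconnected sublevel set on $X$, then $f+\epsilon g_B$ has a trap on $X$ for some $B\in X$ and $\epsilon>0$.
3. Let $Z$ be the set of minimizers of $F\in\mathcal C$. If $g\in\mathcal V$ has a trap on $Z$, then $F+\eta g$ has a trap on $\mathcal M$ for small $\eta>0$.

*Proof:* 1) Divide $F$ by the mass of $\mu$ and sample from the normalized measure. On compact sets $\ell$ has an integrable envelope, so (2) converges uniformly there, almost surely. Thus some sample of each large size has a trap, and so do all nearby samples.

2) Split $\{f\le c\}$ into disjoint nonempty compact sets $X_1,X_2$, where $X_2$ contains a global minimizer $B$. Choose $U\supseteq X_1$ with $\bar U\cap X_2=\emptyset$. The second inequality of (4) holds, and the first holds weakly. Adding a small multiple of $g_B$ makes both strict.

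3) Subtract a constant so that $\min F=0$. For compact $E$, $\min_{\mathcal M\cap E}(F/\eta+g)$ increases to $\min_{Z\cap E}g$ as $\eta\downarrow0$. Apply this to $E=\{B\}$, $\bar U$ and $\partial U$. ∎

## III. ROBUST MODEL

The robust model of [1] is $x_i\sim\mathcal N(0,q_i\Theta^{-1})$ with unknown scalings $q_i$. Its objective is strictly convex in the $\log q_i$, with minimizer $q_i=x_i^T\Theta x_i/p$ continuous in $\Theta$. Its local and global minima therefore correspond to those for Tyler's loss. We treat this loss together with all the other non-Gaussian ones.

**Theorem 3:** For every non-Gaussian loss, every structure and every penalty, (A)–(D) are equivalent. If they fail, then for some $\lambda\ge0$ and all large $n$ there are spurious local minima on a nonempty open set of samples.

*Proof:* By Theorem 2 and Lemma 2(1), it suffices to prove (C) assuming that no member of $\mathcal C$ has a trap. Let $Z$ be the compact set of minimizers of some $F\in\mathcal C$. By Lemma 2(3) and 2(2),
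$$\text{no }g\in\mathcal V\text{ has a trap or a disconnected sublevel set on }Z.\tag{5}$$
Taking $g=0$ shows that $Z$ is connected. Suppose it has more than one point.

If $Z$ lies on one ray, it is a segment. For an interior point $C$, some sublevel set of $-g_C$ contains both ends but not $C$. This contradicts (5).

So $Z$ contains non-proportional matrices $A,B$. Choose vectors $v_1,v_2$ with
$$v_i^TAv_j=\delta_{ij},\qquad v_i^TBv_j=b_i\delta_{ij},\qquad b_1<b_2.$$

Let $g\in\mathcal V$ have vanishing first and second derivatives at $A$, as a function on $\mathbb S^p_{++}$. Then $g_A+tg$ has a strict local minimum on $\mathcal P$ at $A$ for every real $t$. If $g(B)\ne g(A)$, a suitable $t$ creates a trap on $Z$. Hence $g(B)=g(A)$.

It follows that the linear functional $g\mapsto g(B)-g(A)$ on $\mathcal V$ is a linear combination of the finitely many first and second partial derivatives at $A$. The weight $k$ in the definition of $\mathcal V$ is arbitrary, so the same identity holds for each $\ell(\cdot,x)$. With $r=x^TAx$, it reads
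$$\rho(x^TBx)=\rho(r)+c_0+\rho'(r)P_2(x)+\rho''(r)P_4(x),\tag{6}$$
where $P_2$ and $P_4$ are homogeneous polynomials of degrees two and four.

Put $x=\sqrt r\,(v_1\cos\omega+v_2\sin\omega)$. The right side of (6) is a trigonometric polynomial with frequencies $0,2,4$, and the left side is even in $\omega$. Both are therefore polynomials of degree at most two in $\cos2\omega$. Since $x^TBx$ is a nonconstant affine function of $\cos2\omega$, $\rho$ is a polynomial of degree at most two on $[rb_1,rb_2]$. These intervals overlap as $r$ varies, so $\rho$ is one such polynomial on $(0,\infty)$. It is not affine, so its degree is two.

The functions $\ell(\cdot,x)$ now span a finite-dimensional space. This space equals $\mathcal V$, because each $\ell(\cdot,x)$ is a limit of members of $\mathcal V$. The coefficient of $\tau^4$ in $\ell(\cdot,\tau x)$ shows that $(x^T\Theta x)^2\in\mathcal V$ for real $x$. By polynomial interpolation,
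$$g(\Theta)=-\operatorname{Re}\big[(z^T\Theta z)^2\big]$$
belongs to $\mathcal V$ for complex $z$.

Take $z=v_2+\mathrm i\tau v_1$ with $1<\tau^2<b_2/b_1$. Then $z^TAz<0<z^TBz$, so $g(A)$ and $g(B)$ are negative. On the set $\{g\le\max(g(A),g(B))\}\cap Z$, the function $\operatorname{Re}(z^T\Theta z)$ takes both signs and never vanishes. This set is disconnected, which contradicts (5). ∎

The midpoint inequality simplifies for the standard losses.

**Corollary 1:**

1. For $\rho(s)=s^\beta$, inequality (3) is equivalent to
$$|C|^2\ge|A||B|,\qquad(x^TCx)^\beta\le\tfrac12(x^TAx)^\beta+\tfrac12(x^TBx)^\beta\ \text{ for all }x.\tag{7}$$
2. If $s\rho'(s)$ is bounded, as for the Student and Tyler losses, the only solution of (3) is $C=A\#B$. Hence (D) holds if and only if $\mathcal M$ and $h$ are g-convex.

*Proof:* For 1), scale $x$ to zero and to infinity. For 2), put
$$\delta(x)=\log\frac{x^TCx}{\sqrt{x^TAx\;x^TBx}},\qquad\Delta=\log\frac{|C|}{\sqrt{|A||B|}},\qquad\kappa_\pm=\phi'(\pm\infty).$$
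The same scaling gives $\kappa_\pm\delta(x)\le\Delta$. Since $\kappa_-\le p\le\kappa_+$, we get $p\,\delta(x)\le\Delta$.

Make $A$ and $B$ diagonal by a congruence. Hadamard's inequality gives $\sum_i\delta(e_i)\ge\Delta$, with equality only for diagonal $C$. So $C$ is diagonal and $\delta(e_i)=\Delta/p$. For a regular loss, $\kappa_-<p<\kappa_+$ now forces $\Delta=0$. For Tyler's loss, $\Delta=0$ from the start. Thus $C=A\#B$, and this matrix satisfies (3) by Lemma 1. The last claim follows from Theorem 3. ∎

For power losses the benign class is much larger. Below, $c(u)=\log\cosh u$ and
$$P(t)=\tfrac12(e^tA+e^{-t}B).$$
A congruence brings any pair to the normal form
$$A=\operatorname{diag}(e^{u_i}),\qquad B=\operatorname{diag}(e^{-u_i}),\qquad P(t)=\operatorname{diag}(e^{c(t+u_i)}).\tag{8}$$
Concavity of $\tanh$ on $[0,\infty)$ gives
$$c(\beta u)\ge\beta^2c(u),\qquad0\le\beta\le1.\tag{9}$$

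**Theorem 4:** Let $p\ge2$ and $\rho(s)=s^\beta$, $\beta>0$. Every closed convex cone in $\mathbb S^p_{++}$ is benign if and only if $\beta\ge1-2/p$.

*Proof:* For $\beta\ge1$, $C=(A+B)/2$ satisfies (7). Let $1-2/p\le\beta<1$, and use (8) with $u_1\le\dots\le u_p$. If $u_1=u_p$, take $C=I$. Otherwise we may swap $A$ and $B$ so that $|u_1|\le u_p$.

Put $c_\beta(u)=c(\beta u)/\beta$ and $\bar u=(u_1+u_p)/2$. Then
$$0\le c_\beta(u_p)-c_\beta(u_1)\le c(u_p)-c(u_1).$$
The outer terms are the values of $c(\tau+u_p)-c(\tau+u_1)$ at $\tau=-\bar u$ and $\tau=0$. So there are $\tau\in[-\bar u,0]$ and $k\in\mathbb R$ with
$$k+c(\tau+u_i)=c_\beta(u_i),\qquad i=1,p.$$
Take $C=e^kP(\tau)$, which lies in the cone.

The pair $(x^TAx,x^TBx)$ is a nonnegative combination of its values at $x=e_1$ and $x=e_p$. The quantity $x^TCx$ is linear in this pair, and equals its power mean of order $\beta$ at those two values. The power mean is concave and homogeneous, so the second part of (7) holds.

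Next let $\sigma=c_\beta(u_1)+c_\beta(u_p)$. The function $c(\tau+u_1)+c(\tau+u_p)$ increases on $[-\bar u,0]$. With (9), this gives
$$\sigma\ge\beta[c(u_1)+c(u_p)]\ge\beta(\sigma-2k).$$
Therefore
$$\log|C|\ge\sigma+(p-2)k\ge\sigma\Big[1-\frac{(p-2)(1-\beta)}{2\beta}\Big]\ge0,$$
which is the first part of (7).

Conversely, let $\beta<1-2/p$. Take the convex cone generated by $A=\operatorname{diag}(e^u,e^{-u},1,\dots,1)$ and $B=A^{-1}$. If $C=aA+bB$ satisfies the second part of (7), then $C_{11},C_{22}\le e^{c_\beta(u)}$. Adding these gives $a+b\le e^{c_\beta(u)-c(u)}$. Hence
$$\log|C|\le p\,c_\beta(u)-(p-2)c(u)=\tfrac12(p\beta-p+2)u^2+O(u^4).$$
This is negative for small $u\ne0$. So (A) fails, and Theorem 3 applies. ∎

## IV. KRONECKER MODEL

In this section $\rho(s)=s$ and $h=0$. The objective is $L_S(\Theta)=\operatorname{Tr}(S\Theta)-\log|\Theta|$, where $S$ is the sample covariance. The class $\mathcal C$ consists of the positive multiples of $L_S$ with $S\succ0$. So (C) says that the maximum likelihood estimate is unique whenever $S\succ0$. By (7), the midpoint inequality becomes
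$$C\preceq\tfrac12(A+B),\qquad|C|^2\ge|A||B|.\tag{10}$$
Both the arithmetic and the geometric mean satisfy (10), so it covers both classical and geodesic convexity.

Theorem 3 is false for this loss. Let $p\ge2$ and $\mathcal M=\{L_I=p+1\}$, the boundary of a smooth strictly convex body. On $\mathcal M$ we have $L_S(\Theta)=p+1+\operatorname{Tr}((S-I)\Theta)$. For $S\ne I$, the only critical points are the global minimum and a strict global maximum. For $S=I$, every point is optimal. Thus (D) holds and (C) fails.

A Kronecker structure removes this exception. For closed cones $\mathcal M_j\subseteq\mathbb S^{p_j}_{++}$ with slices $\mathcal N_j$, write
$$\mathcal M_1\otimes\mathcal M_2=\{A\otimes B:A\in\mathcal M_1,\ B\in\mathcal M_2\},\qquad p=p_1p_2.$$
Partial traces recover the normalized factors continuously. So this set is closed and homeomorphic to $(0,\infty)\times\mathcal N_1\times\mathcal N_2$.

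**Theorem 5:** Let $\mathcal M_1,\mathcal M_2$ be closed cones, neither a single ray. For the Gaussian loss on $\mathcal M_1\otimes\mathcal M_2$, properties (A)–(D) are equivalent. If they fail, then for every $n\ge p$ there are spurious local minima on a nonempty open set of samples.

*Proof:* Every $S\succ0$ is the covariance of a sample of any size $n\ge p$, and traps are stable. So it suffices to prove (C) assuming that no $L_S$, $S\succ0$, has a trap. By Lemma 2(2), all these functions then have connected sublevel sets.

Minimizing $L_S(rX\otimes Y)$ over $r>0$ gives $p\log f_S(X,Y)$ plus a constant, where
$$f_S(X,Y)=\operatorname{Tr}(S(X\otimes Y)),\qquad(X,Y)\in\mathcal N_1\times\mathcal N_2.$$
The sublevel sets of $f_S$ are continuous images of those of $L_S$. Hence
$$\text{every }f_S,\ S\succ0,\text{ has connected sublevel sets.}\tag{11}$$
In particular $\mathcal N_1$ and $\mathcal N_2$ are connected. Suppose $f_S$ has distinct minimizers $(A,B)$ and $(A',B')$. By symmetry we may assume $A\ne A'$. These matrices are linearly independent, so there is a symmetric $U$ with $\operatorname{Tr}(UA)=1$ and $\operatorname{Tr}(UA')=-1$.

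*Case $B\ne B'$.* Choose a symmetric $W$ with $\operatorname{Tr}(WB)=1$ and $\operatorname{Tr}(WB')=-1$. For small $\epsilon>0$, $S'=S-\epsilon U\otimes W$ is positive definite. The set $\{f_{S'}\le\min f_S-\epsilon\}$ contains both minimizers, but no point with $\operatorname{Tr}(UX)=0$. This contradicts (11).

*Case $B=B'$.* By a congruence, take $B=I$. Then $A$ and $A'$ both minimize $\operatorname{Tr}(S_1X)$ on $\mathcal N_1$, where $S_1\succ0$ is a partial trace of $S$. Scale $S_1$ so that this minimum is one.

Since $\mathcal N_2$ is connected and is not a single point, it contains matrices $e^{\delta H}$ with $\operatorname{Tr}H=0$, $\|H\|_F=1$ and arbitrarily small $\delta\in(0,1]$. Put
$$W=H-\frac{\delta}{2p_2}I,\qquad S'=S_1\otimes I-\epsilon U\otimes W.$$
We can fix $\epsilon>0$, independently of $\delta$ and $H$, so that $S'\succ0$. Now
$$f_{S'}(X,Y)=\operatorname{Tr}(S_1X)\operatorname{Tr}Y-\epsilon\operatorname{Tr}(UX)\operatorname{Tr}(WY).$$
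Because $\operatorname{Tr}Y\ge p_2$ on $\mathcal N_2$, this is at least $p_2$ wherever $\operatorname{Tr}(UX)=0$. On the other hand,
$$f_{S'}(A',I)=p_2-\frac{\epsilon\delta}2,\qquad f_{S'}(A,e^{\delta H})=p_2-\frac{\epsilon\delta}2+O(\delta^2),$$
uniformly in $H$. For small $\delta$ this contradicts (11).

So $f_S$ has a unique minimizer, and therefore so does $L_S$. ∎

By grouping factors, the theorem covers multiway products in which at least two factors are not single rays. When one factor is free, the criterion involves only the other.

**Corollary 2:** Let $\mathcal M_1$ be a closed cone. Then $\mathcal M_1\otimes\mathbb S^{p_2}_{++}$ satisfies (A) if and only if, for all $A,B\in\mathcal M_1$ and $t\in\mathbb R^{p_2}$, some $C\in\mathcal M_1$ satisfies
$$\frac1{p_2}\sum_{j=1}^{p_2}\log\lambda_{\min}\big(C^{-1}P(t_j)\big)+\frac1{p_1}\log\frac{|C|}{\sqrt{|A||B|}}\ge0.\tag{12}$$
For $p_2\ge2$, this is equivalent to benignity.

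*Proof:* A congruence in the second factor brings any pair of the structure to the form $A\otimes\operatorname{diag}(e^{t_j})$, $B\otimes\operatorname{diag}(e^{-t_j})$. If $C\otimes D$ satisfies (10), then $D_{jj}C\preceq P(t_j)$. The determinant condition and $|D|\le\prod_jD_{jj}$ give (12). Conversely, given (12), take $D$ diagonal with $D_{jj}=\lambda_{\min}(C^{-1}P(t_j))$. The last claim is Theorem 5, unless $\mathcal M_1$ is a ray, in which case the product is g-convex. ∎

**Theorem 6:** Consider the Gaussian loss on $\mathcal M_1\otimes\mathbb S^{p_2}_{++}$, with $\mathcal M_1\subseteq\mathbb S^{p_1}_{++}$ a closed cone.

1. For every $p_1\ge3$ and $p_2\ge1$, the product is benign for some $\mathcal M_1$ that is not g-convex.
2. If $\mathcal M_1$ is fixed and not g-convex, the product fails to be benign for all sufficiently large $p_2$.
3. The product is benign for every convex $\mathcal M_1$ if and only if $p_1\le2$, $p_2=1$ or $p_1=p_2=3$.

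*Proof:* 1) Choose $v\in\mathbb R^{p_1}$ with rationally independent entries, and $y\notin\operatorname{span}(\mathbf 1,v)$. For small $\epsilon>0$, let $\mathcal M_1$ consist of the positive multiples of
$$\Gamma(s)=\operatorname{diag}\big(e^{sv+\epsilon s^2y}\big),\qquad|s|\le1.$$
This cone does not contain $\Gamma(1)\#\Gamma(-1)$, so it is not g-convex.

We verify (12). Scalar multiples of $A$ and $B$ only translate $t$, so let $A=\Gamma(s+r)$ and $B=\Gamma(s-r)$ with $0\le r\le1$. Take $C=\Gamma(s+\sigma)$, where $\sigma=\pm\sqrt\epsilon\,r^2$ and the sign is chosen below. In the normal form (8) we have $u=r(v+2\epsilon sy)$ and $C=\operatorname{diag}(e^w)$, with
$$w=\sigma v+\epsilon(2s\sigma+\sigma^2-r^2)y=\sigma v+O(\epsilon r^2).$$
Here and below, constants depend only on $v$, $y$ and $p_2$.

Let $i(j)$ minimize $|t_j+u_i|$ over $i$. For small $\epsilon$, the entries of $u$ are at least $2\kappa r$ apart, for a constant $\kappa>0$. By (9), each $i\ne i(j)$ then satisfies
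$$c(t_j+u_i)\ge r^2c(\kappa)\ge2\|w\|_\infty,$$
provided $\epsilon$ is small enough. Consequently $\min_i[c(t_j+u_i)-w_i]\ge-w_{i(j)}$. The left side of (12) is thus at least $-a^Tw$, where
$$a_i=\frac{\#\{j:i(j)=i\}}{p_2}-\frac1{p_1}.$$
If $a=0$, we are done. Otherwise $a$ belongs to a finite set of nonzero rational vectors, so $|a^Tv|\ge\kappa'>0$. Choose the sign of $\sigma$ so that $\sigma a^Tv\le0$. Then $-a^Tw\ge(\kappa'\sqrt\epsilon-O(\epsilon))r^2\ge0$. Theorem 2 gives benignity.

2) Consider observations $x_j\otimes e_j$, $j=1,\dots,p_2$. By Hadamard's inequality the optimal second factor is diagonal. Eliminating it leaves $p_2T(A)$ plus a constant, where
$$T(A)=\frac{p_1}{p_2}\sum_{j=1}^{p_2}\log(x_j^TAx_j)-\log|A|\tag{13}$$
is Tyler's objective. By Theorem 3 and Corollary 1, for every large $p_2$ we can choose the $x_j$ so that $T$ has a spurious local minimum on $\mathcal N_1$. Together with its optimal second factor, it is a spurious local minimum of the Gaussian objective.

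3) For $p_2=1$, use the arithmetic mean. For $p_1\le2$, (8) shows that $A\#B$ is a multiple of $P(-(u_1+u_{p_1})/2)$, so convex cones are g-convex.

For $p_1=p_2=3$, use (8) with $u_1\le u_2\le u_3$ and $t_1\le t_2\le t_3$. Take $C=P(t_2)$. By convexity of $c$, the difference $c(t_j+u_i)-c(t_2+u_i)$ is smallest at $i=3$ when $j=1$, and at $i=1$ when $j=3$. The left side of (12) is therefore
$$\tfrac13\big[c(t_1+u_3)+c(t_2+u_2)+c(t_3+u_1)\big]\ge0.$$

In all remaining cases, $k=\lfloor p_2/2\rfloor$ satisfies $1/p_1<k/p_2<1-1/p_1$. So $m=(p_1k/p_2-1)/(p_1-2)$ lies in $(0,1)$. Take the convex cone
$$\mathcal M_1=\big\{\operatorname{diag}\big(a,\ b,\ (ma+(1-m)b)I_{p_1-2}\big):a,b>0\big\}.$$
In (13), let $k$ of the $x_j$ equal $e_1$ and the others equal $e_2$. With $s=\log(a/b)$,
$$T=(p_1-2)\big[ms-\log(1-m+me^s)\big].$$
This vanishes at $s=0$ and is negative elsewhere. The Gaussian objective thus has a disconnected sublevel set, which excludes (B). By Theorem 5 the product is not benign. ∎

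## V. HYBRID ROBUST KRONECKER MODEL

We now combine Kronecker structures with an arbitrary loss from Definition 2. Tyler's loss with two free factors is the hybrid model of [1]. Theorem 6 showed that g-convexity can be relaxed in a Kronecker model. In the next two situations it cannot.

**Theorem 7:** Let $\mathcal M_1,\dots,\mathcal M_J$ be closed cones.

1. For every loss, including the Gaussian, $\mathcal M_1\otimes\mathcal M_1$ is benign if and only if $\mathcal M_1$ is g-convex.
2. If $s\rho'(s)$ is bounded, $\mathcal M_1\otimes\dots\otimes\mathcal M_J$ is benign if and only if every $\mathcal M_j$ is g-convex.

*Proof:* Geodesics between Kronecker products are the products of the factor geodesics [1, proof of Lemma 3]. Factors are unique up to scale, so a product of cones is g-convex exactly when each cone is. This proves sufficiency in 1), and, with Corollary 1, all of 2).

Now let $\mathcal M_1\otimes\mathcal M_1$ be benign, where $p=p_1^2$ and $\mathcal M_1$ is not a ray. By Theorem 3 or Theorem 5, (A) holds. Take $A,B\in\mathcal N_1$. After a congruence of determinant one we have $A\#B=I$, that is, $B=A^{-1}$. We must show that $I\in\mathcal N_1$.

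The set $\mathcal R=\{D\in\mathcal N_1:D^{-1}\in\mathcal N_1\}$ is closed and nonempty. It therefore contains a matrix $D$ of least condition number, which we take to be diagonal after a rotation. Suppose $D\ne I$.

Apply (A) to $D\otimes D^{-1}$ and $D^{-1}\otimes D$. This gives $C\otimes C'$ with $C\in\mathcal N_1$ and $C'\in\mathcal M_1$. Put $\Delta=p_1\log|C'|$ and $\delta_i=\log(C_{ii}C'_{ii})$. At $x=e^{t/2}e_i\otimes e_i$, inequality (3) reads
$$\phi(t+\delta_i)-\phi(t)\le\Delta.$$
Choosing $t$ with $\phi'(t)=p$ gives $p\delta_i\le\Delta$. For a regular loss this is strict unless $\delta_i=0$.

Hadamard's inequality gives $\sum_i\delta_i\ge\Delta/p_1$, so equality holds throughout. Hence $C$ and $C'$ are diagonal and $\delta_i=\Delta=0$. (For Tyler's loss, $\Delta=0$ by normalization.) Thus $C'=C^{-1}$ and $C\in\mathcal R$.

Finally, (3) at $x=e_i\otimes e_j$ gives
$$\rho\Big(\frac{C_{ii}}{C_{jj}}\Big)\le\frac12\rho\Big(\frac{D_{ii}}{D_{jj}}\Big)+\frac12\rho\Big(\frac{D_{jj}}{D_{ii}}\Big)<\rho(\operatorname{cond}D).$$
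So $\operatorname{cond}C<\operatorname{cond}D$, a contradiction. Therefore $I=D\in\mathcal N_1$. ∎

## VI. DISCUSSION

For the non-Gaussian losses of Definition 2, and for the Gaussian Kronecker models of Theorem 5, convexity along data-independent paths is the only way to exclude spurious minima for all samples. The midpoint inequality decides when such paths exist. They must be the geodesics of [1] when $s\rho'(s)$ is bounded, whereas Theorems 4 and 6 give benign models that those geodesics do not cover.

The results have three limits. They concern all samples at once, so a structure that is not benign may still behave well on typical data. The paths come from a non-constructive argument, and Theorem 3 gives no explicit sample size for its counterexamples. Finally, for Gaussian structures outside Theorem 5, inequality (10) characterizes uniqueness but is only sufficient for benignity.

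## APPENDIX

*Proof of Lemma 1:* The derivatives of $\log(x^T\Theta x)$ in $\Theta$ are bounded on compact sets, uniformly in $x$. Definition 2 therefore provides integrable envelopes for $\ell$ and its first two derivatives, and we may differentiate under the integrals.

Consider a geodesic $\Theta_t=A^{1/2}e^{tH}A^{1/2}$ with $H\ne0$, where $\operatorname{Tr}H=0$ for Tyler's loss. The function $u(t)=\log(x^T\Theta_tx)$ is a log-sum-exp, hence convex. As in [1], [3], g-convexity follows:
$$\frac{d\ell}{dt}=\phi'(u)u'-\operatorname{Tr}H,\qquad\frac{d^2\ell}{dt^2}=\phi''(u)(u')^2+\phi'(u)u''\ge0.\tag{14}$$
At each $t$, the second derivative is positive for almost every $x$. For a regular loss this is because $u'\ne0$. For Tyler's loss, $H$ is not scalar, so $u''>0$. Integrating against any nonzero nonnegative density thus gives a strictly g-convex function with positive definite Hessian.

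For compactness, take $A=I$ and let $\alpha$ be the largest eigenvalue of $H$. For almost every $x$, $u'\to\alpha$ as $t\to\infty$. For a regular loss, the slope in (14) increases to
$$\phi'(+\infty)\alpha-\operatorname{Tr}H,\qquad-\operatorname{Tr}H,\qquad\text{or}\qquad\phi'(-\infty)\alpha-\operatorname{Tr}H,$$
according as $\alpha>0$, $\alpha=0$ or $\alpha<0$. Each limit is positive, since $H\neq0$, $\operatorname{Tr}H\le p\alpha$ and $\phi'(-\infty)<p<\phi'(+\infty)$. For Tyler's loss the limit is $p\alpha>0$. By monotone convergence, $L_\mu\to\infty$ on every geodesic ray from $I$. A noncompact closed g-convex set containing $I$ contains such a ray, so all sublevel sets of $L_\mu$ are compact.

To construct $g_A$, let $y$ be uniform on $\{1\le\|y\|\le2\}$. By continuity there is $r>0$ with $\mathbb E\,\phi'(\log(r^2\|y\|^2))=p$. Put $g_A=\mathbb E\,\ell(\cdot,rA^{-1/2}y)$. By (14) and rotational invariance, its derivative at $A$ in the direction $H$ is
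$$\mathbb E\Big[\phi'\big(\log(r^2\|y\|^2)\big)\frac{y^THy}{\|y\|^2}\Big]-\operatorname{Tr}H=0.$$
Strict g-convexity makes $A$ the unique minimizer. ∎
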